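# Minimax Optimality Provably Doesn't Imply Distribution Learning for Spectrally Normalized GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Li and Meka showed, under a cryptographic assumption, that a small generator can fool much larger neural discriminators while staying far from its target in Wasserstein distance. They also found a circuit complexity barrier to removing the assumption. We give an unconditional and nearly sharp answer for spectrally normalized discriminators, whose layers are each 1-Lipschitz.

We construct an explicit one-hidden-layer ReLU generator of polynomial size, with an $m$-dimensional Gaussian seed, whose output is at Wasserstein distance $\Theta(\sqrt d)$ from the uniform distribution on $[0,1]^d$. Its loss against all spectrally normalized discriminators of depth $L$ and *unlimited width* is only $\sqrt{d/m}\cdot\mathrm{polylog}(mL)$. The construction extends to every target that is a Lipschitz image of a cube. Conversely, for every target on the cube and every polynomially Lipschitz generator, constant-depth discriminators recover the Wasserstein distance within a factor $\widetilde O(\sqrt m)$. The main step is a new pseudorandomness theorem: $\widetilde O(\log^3L/\epsilon^2)$-wise independence fools every spectrally normalized network of depth $L$ with error $\epsilon\sqrt d$.

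## 1 Introduction

What has a generative adversarial network (GAN) learned once no discriminator can beat it? If the discriminator ranges over all 1-Lipschitz functions, the population loss is the Wasserstein distance $W_1$ [ACB17], so a small loss certifies that the target has been learned. Actual discriminators are neural networks. One might hope that the certificate survives when they are much larger than the generator.

Chen, Li, Li and Meka [CLLM22] refuted this hope for polynomial-size ReLU discriminators, assuming that local pseudorandom generators exist. They also showed that an unconditional proof for their class would imply new lower bounds for threshold circuits.

**Which discriminators?** A standard way to make a discriminator Lipschitz is to bound the operator norm of every layer. This is *spectral normalization* [MKKY18], used for example in BigGAN [BDS19]. The resulting class is expressive: with suitable activations and unrestricted size, it approximates every 1-Lipschitz function on a compact set [MFS26]. We therefore ask:

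> *If a small generator fools all very wide and very deep spectrally normalized discriminators, how close to the target must it be?*

We answer this up to logarithmic factors, with no assumptions. Let $\gamma_m$ be the standard Gaussian on $\mathbb R^m$ and $I_d$ the uniform distribution on $[0,1]^d$.

**Theorem 1.1** (Informal, see Theorem 3.1). *For $2\le m\le cd/\log d$, there is an explicit one-hidden-layer ReLU network $G:\mathbb R^m\to[0,1]^d$, of polynomial size and weights, with $W_1(G(\gamma_m),I_d)=\Theta(\sqrt d)$ and*
$$|\mathbb E f(G(\gamma_m))-\mathbb E f(I_d)|\le O\big(\sqrt{d/m}\,\log^{3/2}(mL)\log m\big)$$
*for every spectrally normalized network $f$ of depth $L$ and any width. An analogous statement holds for every diverse target that is a Lipschitz image of a cube.*

For the largest allowed $m$ and polynomial depth, the loss is $O(\log^3d)$, while the true distance is comparable to the diameter $\sqrt d$. A polynomial gap remains at depth $\exp(m^{0.33})$. The discriminator may know the generator, use arbitrary real weights and biases subject to the norm bound, and choose a different activation at every neuron.

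The phenomenon is not tied to one construction. It only requires bounded independence.

**Theorem 1.2** (Informal, see Theorem 3.2). *For $K=\widetilde O(\log^3L/\epsilon^2)$, every $K$-wise independent distribution with uniform marginals on $[0,1]$ fools all spectrally normalized networks of depth $L$ with error $\epsilon\sqrt d$. Relative to $\gamma_d$, so does every distribution that matches $K$ Gaussian moments.*

In particular, almost every choice of $0/1$ weights in our architecture works (Remark 3.8). A Boolean version gives an unconditional guarantee for Goldreich's generator, which [CLLM22] tested experimentally (Corollary 3.9).

Finally, the gap of about $\sqrt m$ is the largest possible.

**Theorem 1.3** (Informal, see Theorem 4.1). *Consider any target on $[0,1]^d$ and any polynomially Lipschitz generator with an $m$-dimensional seed. Up to an inverse polynomial additive error, their Wasserstein distance is at most $\widetilde O(\sqrt m)$ times the loss against spectrally normalized networks of depth four.*

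For the uniform target, the minimax value of the game is therefore $\widetilde\Theta(\sqrt{d/m})$, and every minimax optimal generator is $\Theta(\sqrt d)$-far from the target.

**Relation to the circuit barrier.** Our loss is polynomially small relative to $W_1$. It is not negligible, and by Theorem 1.3 it cannot be. If the layer norms have product $\Lambda$, our bound is multiplied by $\Lambda$. On data rescaled to unit diameter, it is nontrivial up to $\Lambda=\sqrt d/\mathrm{polylog}(d)$. The barrier of [CLLM22] simulates threshold gates by layers of large norm, so it does not apply. Their conditional theorem covers such networks, and ours does not replace it there.

### 1.1 Related Work

**GANs and distribution learning.** Arora et al. [AGL+17] showed unconditionally that a generator can win by memorizing more samples than the discriminator has parameters. That generator is larger than its opponent. The opposite regime is the subject of [CLLM22], and we know of no earlier unconditional result in it for deep discriminators. Positive results are known for special generators, such as invertible ones [BMR19]. Statistical query lower bounds for learning one-hidden-layer generators appear in [CLL22].

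**Networks with Lipschitz layers.** Their expressiveness is studied in [ALG19, MFS26, DB26]. The universality theorem of [MFS26] shows that our bounds must depend on depth. Polynomial approximations of deep networks appear in [CKLS25], with degrees that grow with the width of the first layer.

**Bounded independence.** Bounded independence fools constant-depth circuits [Bra10] and halfspaces [DGJ+10]. Diakonikolas and Kane [DK26] recently obtained near-optimal bounds for Gaussian polynomial threshold functions. Our Lemma 3.5 uses their method of localizing with an averaged wave operator on level sets of a polynomial. Their error is necessarily inverse polynomial in the degree. We need a stretched exponential error, and obtain it from the positivity of a smoothed indicator.

The rest of our argument builds a signed coupling that is almost nonnegative on rectangles and pushes it through the network. It draws on the classical fact that contractions decrease Dirichlet forms, on quadratic certificates of Lipschitzness [FRH+19], and on the use of pseudo-distributions in linear programming lower bounds [CLRS16].

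**Roadmap.** Section 2 collects tools. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Section 5 lists open questions. Two elementary lemmas are proved in Appendix A.

## 2 Technical Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The pushforward of $\mu$ by $G$ is $G(\mu)$, and $U_d$ is uniform on $\{\pm1\}^d$. The letters $C,c$ denote positive absolute constants that may change from line to line. A distribution *matches $K$ moments* of $\gamma_r$ if the two agree on the expectations of all polynomials of degree at most $K$.

Let $e_n(y)=\sum_{j=0}^ny^j/j!$. For $y,y'\ge0$, comparing coefficients gives
$$e_n(y+y')\le e_n(y)e_n(y'),\qquad e_k(y)^\ell\le e_{k\ell}(\ell y).$$

### 2.1 Gaussian Analysis Tools

Let $\gamma=\gamma_r$, and let $u=\sum_nu_n$ be the Hermite decomposition of $u\in L^2(\gamma)$. The noise operator is
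$$T_tu(x)=\mathbb E_{g\sim\gamma}\,u\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big)=\sum_ne^{-tn}u_n(x).$$

**Fact 2.1** (Standard, see [O'D14, Chapter 11] for background).

1. $\mathbb E_\gamma|\nabla^ju|^2=\sum_nn(n-1)\cdots(n-j+1)\|u_n\|_\gamma^2$.
2. If $q$ has degree at most $n$ and $s\ge2$, then $\|q\|_{L^s(\gamma)}\le(s-1)^{n/2}\|q\|_\gamma$.
3. For bounded $u$ and a unit vector $v$,
$$\partial_v^jT_tu(x)=(e^{2t}-1)^{-j/2}\,\mathbb E\big[u(e^{-t}x+\sqrt{1-e^{-2t}}\,g)\,\mathrm{He}_j(\langle v,g\rangle)\big],$$
where $\mathrm{He}_j$ is the Hermite polynomial of degree $j$ and norm $\sqrt{j!}$.

**Fact 2.2** (Finite speed of propagation [vNP16], see [DK26, Lemma 3]). *The operator $V_yu=\sum_n\cos(y\sqrt n)u_n$ is a contraction of $L^2(\gamma)$. If $u$ vanishes outside a set $S$, then $V_yu$ vanishes almost everywhere at distance more than $|y|$ from $S$.*

The next lemma is a variant of [DK26, Lemma 12]. Its proof is in Appendix A.

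**Lemma 2.3.** *For every $B>0$ and integer $n\ge2$, there is a symmetric random variable $Y$ with $\mathbb E\,e_n(B|Y|)\le2$ whose characteristic function takes values in $[0,1]$ and vanishes outside $[-CB\log n,CB\log n]$.*

### 2.2 Spectrally Normalized Discriminators

**Definition 2.4.** The class $\mathcal F_{L,w}$ consists of the real-valued functions
$$f=M_L\circ\sigma_{L-1}\circ M_{L-1}\circ\cdots\circ\sigma_1\circ M_1 .$$
Each $M_i$ is affine, with linear part of operator norm at most one. Each $\sigma_i$ splits its input into disjoint blocks of at most $w$ coordinates and applies a 1-Lipschitz map, called a *gate*, to each block. The widths are arbitrary finite numbers. The *loss* is
$$W_{L,w}(\mu,\nu)=\sup_{f\in\mathcal F_{L,w}}|\mathbb E_\mu f-\mathbb E_\nu f|\le W_1(\mu,\nu).$$

Taking $w=1$ covers ReLU and every other coordinatewise 1-Lipschitz activation. Constant $w$ covers GroupSort and max pooling over small disjoint windows. The informal theorems take $w=O(1)$. If the operator norms of $f$ have product $\Lambda>0$, rescaling the gates shows that $f/\Lambda\in\mathcal F_{L,w}$.

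### 2.3 Diverse Distributions

As in [CLLM22], $\mu$ is *$(N,\beta)$-diverse* if it has $W_1$ distance at least $\beta$ from every distribution on $N$ points. If every ball of radius $R$ has mass at most $1/(2N)$, then $\mu$ is $(N,R/2)$-diverse. A ball of radius $\sqrt d/10$ has volume at most $(2\pi e/100)^{d/2}\le2^{-d}$. Hence $I_d$ is $(2^{d-1},\sqrt d/20)$-diverse.

Lipschitz generators have limited diversity, as shown in Appendix A.

**Lemma 2.5.** *If $G:\mathbb R^m\to\mathbb R^d$ is $B$-Lipschitz and $\theta>0$, then $G(\gamma_m)$ is within $W_1$ distance $\theta$ of a distribution on at most $(2+8B^2m/\theta^2)^m$ points in the range of $G$.*

## 3 Fooling Spectrally Normalized Discriminators Does Not Suffice

For a sufficiently large absolute constant $C_*$ and $K\ge2$, put
$$t(K,L,w)=C_*\,\frac{w^3\log^3(KL)\log^2K}{K}.$$

**Theorem 3.1.** *For $r,m\ge2$, there are explicit one-hidden-layer ReLU networks $G_b:\mathbb R^m\to[0,1]^r$, indexed by $b\in[0,1]^r$, with size, weights and Lipschitz constant $\mathrm{poly}(r,m)$. They satisfy the following whenever $t=t(m,L,w)\le1$.*

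1. *For every $b$, we have $W_{L,w}(I_r,G_b(\gamma_m))\le C\sqrt{tr}$.*
2. *Let $H:[0,1]^r\to\mathbb R^d$ be any $\Lambda$-Lipschitz map. With probability at least $0.99$ over uniform $b$,*
$$W_{L,w}\big(H(I_r),H(G_b(\gamma_m))\big)\le C\Lambda\sqrt{td}.$$

*On the other hand, $W_1(I_r,G_b(\gamma_m))\ge c\sqrt r$ for all $b$ if $m\le cr/\log r$. If $H(I_r)$ is $(N,\beta)$-diverse with $\log N\ge Cm\log(rm(2+\Lambda/\beta))$, then $W_1(H(I_r),H(G_b(\gamma_m)))\ge\beta/2$ for all $b$.*

When $H$ is a ReLU network, the generator $H\circ G_b$ has just one more hidden layer than the target. We deduce the theorem from the following statement.

**Theorem 3.2.** *Suppose $t=t(K,L,w)\le1$.*

*(a) If $\mu$ matches $K$ moments of $\gamma_d$, then $W_{L,w}(\gamma_d,\mu)\le C\sqrt{td}$.*

*(b) If $\mu$ is $K$-wise independent with marginals $I_1$, then $W_{L,w}(I_d,\mu)\le C\sqrt{td}$.*

*(c) If $\mu$ is $K$-wise independent with marginals $U_1$, then $W_{L,w}(U_d,\mu)\le Ct^{1/4}\sqrt d$.*

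*(d) Let $\mu_b$ be a random $K$-wise independent distribution on $[0,1]^r$ with marginals $I_1$, and suppose $\mathbb E_b\mu_b=I_r$. For every $\Lambda$-Lipschitz $H:[0,1]^r\to\mathbb R^d$, we have $\mathbb E_b\,W_{L,w}(H(I_r),H(\mu_b))^2\le C\Lambda^2td$.*

If two distributions have a coupling that moves points only a short distance, no Lipschitz function separates them. Our distributions need not have such a coupling. Section 3.1 constructs a *signed* coupling that is almost nonnegative on product sets. Section 3.2 shows that a gate, which sees few coordinates, can barely detect its negative part. Section 3.3 builds the generators.

### 3.1 From Moments to Signed Couplings

Fix $0<t\le1$ and an integer $\ell\ge1$. Put $k=\lceil2\ell/t\rceil$ and $\tau=e^{-\ell}$. Suppose $\nu$ matches $K$ moments of $\gamma=\gamma_r$, where
$$K\ge C_0\,\ell^2k\log^2k \tag{1}$$
for a large absolute constant $C_0$. Define
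$$Au=\sum_{n\le k}e^{-tn}u_n .$$
This is a polynomial, so it can be evaluated under $\nu$. We have
$$A1=1,\qquad \mathbb E_\nu Au=\mathbb E_\gamma u,\qquad \|Au\|_\nu=\|Au\|_\gamma\le\|u\|_\gamma. \tag{2}$$
Thus $\Pi(E,E')=\int_{E'}A\mathbf 1_E\,d\nu$ is a signed coupling of $\gamma$ and $\nu$. A true coupling would give $E\times E'$ a mass between $0$ and $\min(\gamma(E),\nu(E'))$. This one nearly does.

**Theorem 3.3.** *Let $E,E'$ be Borel sets, $\alpha=\gamma(E)$ and $\beta=\nu(E')$. With $\delta=Ce^{-\ell/4}$,*
$$-\delta\sqrt{\alpha\beta}\ \le\ \Pi(E,E')\ \le\ \min(\alpha,\beta)+\delta\sqrt{\alpha\beta}.$$

The factor $\sqrt{\alpha\beta}$ is what will remove all dependence on width.

For the rest of this subsection, put $F=T_t\mathbf 1_E$ and $p=A\mathbf 1_E$. Then $0\le F\le1$, $\mathbb E_\gamma F=\alpha$, and
$$\|p\|_\gamma\le\sqrt\alpha,\qquad\|F-p\|_\gamma\le\tau^2\sqrt\alpha. \tag{3}$$
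Let $\lambda=10\sqrt k$. For $z\in[\tau,1]$, let $\omega(z)=\min(z,1+\tau-z)\ge\tau$. We first show that $p$ varies slowly relative to its distance from $0$ and $1$.

**Lemma 3.4.** *There is a Borel set $S\subseteq\{F\ge\tau\}$ with $\|F\mathbf 1_{S^c}\|_\gamma\le C\sqrt{\tau\alpha}$ such that, for all $x\in S$ and $h\in\mathbb R^r$,*
$$|p(x+h)-F(x)|\le\omega(F(x))\big(0.01+e_k(\lambda|h|)-1\big).$$

*Proof.* Let $S$ be the set where $F\ge\tau$ and
$$|p-F|\le\tau/100,\qquad|\nabla^j(p-F)|\le\tau\lambda^j/2\ \ (1\le j\le\ell),\qquad|\nabla^jp|\le\tau\lambda^j\ \ (\ell<j\le k).$$
For $j\le\ell$, the function $n^je^{-2tn}$ decreases on $n\ge k$. Fact 2.1 therefore gives $\mathbb E|\nabla^j(p-F)|^2\le k^j\tau^4\alpha$. It also gives $\mathbb E|\nabla^jp|^2\le k^j\alpha$ for all $j$. By Markov's inequality, the displayed conditions fail on a set of measure at most
$$10^4\tau^2\alpha+4\tau^2\alpha\sum_{j\ge1}100^{-j}+\tau^{-2}\alpha\sum_{j>\ell}100^{-j}\le C\tau^2\alpha,$$
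where we used $100>e^4$. Since $\mathbb E[F^2\mathbf 1_{F<\tau}]\le\tau\alpha$, the norm bound follows.

Fix $x\in S$, a unit vector $v$ and $1\le j\le\ell$, and write $\omega=\omega(F(x))$. Because $\mathrm{He}_j$ has mean zero, we may use either $\mathbf 1_E$ or $-\mathbf 1_{E^c}$ in Fact 2.1(3). One of the two corresponding events has probability $\min(F(x),1-F(x))\le\omega$. Apply Hölder's inequality with exponent $s=1+\ell/j$, and note that $\omega^{-1/s}\le e^j$. This gives
$$|\partial_v^jF(x)|\le(2t)^{-j/2}\,\omega^{1-1/s}(\ell/j)^{j/2}\sqrt{j!}\le\omega\big(e\sqrt{\ell/2t}\big)^j\le\omega\lambda^j/2.$$
By the definition of $S$, we get $|\partial_v^jp(x)|\le\omega\lambda^j$ for every $1\le j\le k$. Taylor's formula for $p$ finishes the proof. ∎

Call a Borel function $\psi:\mathbb R\to[-1,1]$ *admissible* if, for every $z_0\in[\tau,1]$, it agrees on the real points of the disc $\{|z-z_0|<\omega(z_0)\}$ with a function that is analytic and bounded by one on that disc.

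**Lemma 3.5.** *If $\psi$ is admissible, then $\big|\,\|p\,\psi(p)\|_\nu-\|p\,\psi(p)\|_\gamma\big|\le C\sqrt{\tau\alpha}$.*

*Proof.* We construct one polynomial that approximates $p\,\psi(p)$ under both measures.

Using geometric grids from both endpoints, choose $O(\ell)$ points $z_i\in[\tau,1]$ so that every $z\in[\tau,1]$ satisfies $|z-z_i|\le\omega(z_i)/100$ for some $i$. Partition $S$ into sets $S_i$ on which $|F-z_i|\le\omega(z_i)/100$. Put $\zeta_i=2(p-z_i)/\omega(z_i)$. For $x\in S_i$ we have $\omega(F(x))\le1.01\,\omega(z_i)$, so Lemma 3.4 gives
$$|\zeta_i(x+h)|\le0.05+2.02\,(e_k(\lambda|h|)-1)\le\tfrac1{20}\,e_k(50\lambda|h|). \tag{4}$$

Take $Y$ from Lemma 2.3 with $n=k\ell$ and $B=50\lambda\ell$. Define the operators
$$P=\mathbb E\,V_Y,\qquad R=\mathrm{Id}-(\mathrm{Id}-P)^\ell=\sum_{a=1}^\ell(-1)^{a+1}\binom\ell aP^a.$$
The multiplier of $P$ in degree $j$ is $\mathbb E\cos(Y\sqrt j)\in[0,1]$. Thus $R$ is a contraction, and its range consists of polynomials of degree $O(\ell^2k\log^2k)$. For $j\le k$,
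$$1-\mathbb E\cos(Y\sqrt j)\le j\,\mathbb EY^2/2\le k/B^2\le1/e.$$
Hence $\|p-Rp\|_\gamma\le\tau\sqrt\alpha$. Put $s_i=R(F\mathbf 1_{S_i})$ and $s_*=p-\sum_is_i$. Then
$$s_*=(p-Rp)+R(p-F)+R(F\mathbf 1_{S^c}),\qquad\text{so}\qquad\|s_*\|_\gamma\le C\sqrt{\tau\alpha}. \tag{5}$$

By Fact 2.2 and (4),
$$\|\zeta_i^\ell\,V_y(F\mathbf 1_{S_i})\|_\gamma\le20^{-\ell}e_{k\ell}(B|y|)\sqrt\alpha.$$
Now $P^a=\mathbb E\,V_{Y_1+\dots+Y_a}$ for independent copies of $Y$, and $\mathbb E\,e_{k\ell}(B|Y_1+\dots+Y_a|)\le2^a$. Minkowski's inequality yields
$$\|\zeta_i^\ell s_i\|_\gamma\le20^{-\ell}\sum_a\binom\ell a2^a\sqrt\alpha\le(3/20)^\ell\sqrt\alpha\le\tau\sqrt\alpha. \tag{6}$$

Let $\psi_i$ be the Taylor polynomial of $\psi$ at $z_i$ of degree $\ell-1$. In the variable $y=(z-z_i)/\omega(z_i)$, all Taylor coefficients have modulus at most one. For $|y|\le1/2$ the remainder is at most $2|y|^\ell$. For real $|y|>1/2$ it is at most $1+\sum_{j<\ell}|y|^j$. In both cases $|\psi(z)-\psi_i(z)|\le3|2y|^\ell$. So the polynomial $q=\sum_is_i\psi_i(p)$ satisfies, at every point of $\mathbb R^r$,
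$$|p\,\psi(p)-q|\le|s_*|+3\sum_i|\zeta_i^\ell s_i|.$$
By (1), the polynomials $q$, $s_*$ and $\zeta_i^\ell s_i$ have degree at most $K/2$. Each therefore has the same norm under $\gamma$ and $\nu$. By (5) and (6), the right side has norm $O(\sqrt{\tau\alpha}+\ell\tau\sqrt\alpha)=O(\sqrt{\tau\alpha})$ under both measures. The lemma follows. ∎

*Proof of Theorem 3.3.* We apply Lemma 3.5 three times.

First take $\psi(z)=\mathbf 1[z\ge1+\tau]$, which agrees with zero on every relevant disc. Where $p\ge1+\tau$, we have $p\le2|p-F|/\tau$. So $\|p\,\psi(p)\|_\gamma\le2\tau\sqrt\alpha$ by (3), and $\|p\,\psi(p)\|_\nu\le C\sqrt{\tau\alpha}$. Integrate the inequality $p\le1+\tau|p|+p\,\psi(p)$ over $E'$. By Cauchy–Schwarz,
$$\Pi(E,E')\le\beta+C\sqrt{\tau\alpha\beta}. \tag{7}$$

Next let $\theta=\sqrt\tau$ and $\psi(z)=\theta/(\theta+z_+)$. The discs lie in the right half-plane, so both $\psi$ and $\sqrt\psi$ are admissible. The functions $z\psi(z)$ and $z\sqrt{\psi(z)}$ are 1-Lipschitz, and are at most $\sqrt{\theta z}$ for $z\ge0$. Evaluated at $F$, each has norm at most $\sqrt{\theta\alpha}$ under $\gamma$. By (3) and Lemma 3.5,
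$$\|p\,\psi(p)\|_\nu,\ \ \|p\sqrt{\psi(p)}\|_\nu\ \le\ \sqrt{\theta\alpha}\,(1+C\tau^{1/4}).$$
Now write
$$p=p\,\psi(p)+\frac{p_+^2}{\theta+p_+}.$$
The integral of the first term over $E'$ has absolute value at most $C\tau^{1/4}\sqrt{\alpha\beta}$. The second term lies between $0$ and $p^2\psi(p)/\theta$, so its integral lies in $[0,\alpha(1+C\tau^{1/4})]$. This proves the lower bound. It also proves the upper bound when $\alpha\le\beta$, and (7) covers $\alpha>\beta$. ∎

### 3.2 From Signed Couplings to Networks

For a vector-valued Borel function $u$ on $\mathbb R^r$, apply $A$ coordinatewise and define
$$\|u\|^2=\|u\|_\gamma^2+\|u\|_\nu^2,\qquad \mathsf B(u)=\mathbb E_\nu\langle Au,u\rangle,\qquad Q(u)=\|u\|^2-2\mathsf B(u).$$
The quadratic form $Q(u)$ is the integral of $|u(x)-u(y)|^2$ against $\Pi$. By (2), we have $0\le Q(u)\le2\|u\|^2$, and adding a constant to $u$ does not change $Q(u)$. Separating the two means and applying (2) to the centered parts gives
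$$|\mathbb E_\gamma u-\mathbb E_\nu u|^2\le Q(u). \tag{8}$$
For a matrix $M$, we have $Q(Mu)=\operatorname{tr}(M^\top M\Sigma)$, where $\Sigma\succeq0$ is the Gram matrix of the coordinates of $u$ under $Q$. So affine contractions do not increase $Q$, whatever their dimensions. Gates almost share this property.

**Lemma 3.6.** *Let $0<\eta\le t/2$ and $\ell\ge C_1w\log(1/\eta)$, where $C_1$ is a large absolute constant. If $u$ takes values in $\mathbb R^w$ and $g$ is a 1-Lipschitz map on $\mathbb R^w$, then*
$$Q(g(u))\le Q(u)+C\eta\|u\|^2.$$

*Proof.* By translating and rescaling $g$, assume $g(0)=0$ and $\|u\|=1$. Put $\Gamma(z,z')=\langle z,z'\rangle-\langle g(z),g(z')\rangle$. The Lipschitz condition gives
$$\Gamma(z,z)\ge0,\qquad2\Gamma(z,z')\le\Gamma(z,z)+\Gamma(z',z'),\qquad|\Gamma(z,z')|\le2|z||z'|. \tag{9}$$
We need a lower bound on
$$D(u):=Q(u)-Q(g(u))=\int\Gamma(u,u)\,d(\gamma+\nu)-2\big(\mathsf B(u)-\mathsf B(g(u))\big).$$

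*Truncation.* Let $M=3^k/\eta^2$ and $v=u\mathbf 1_{|u|\le M}$. The function $u-v$ is supported on a set of $(\gamma+\nu)$-measure at most $M^{-2}$. Under either measure, the $L^{4/3}$ norm of each of its coordinates is therefore at most $M^{-1/2}$ times the $L^2$ norm.

By Fact 2.1(2) and $K\ge4k$, the operator $A$ maps $L^2(\gamma)$ to both $L^4(\gamma)$ and $L^4(\nu)$ with norm at most $3^{k/2}$. By duality and (2), it maps $L^{4/3}(\gamma)$ to $L^2(\nu)$ with the same bound. Hölder's inequality, followed by Cauchy–Schwarz over the coordinates, gives
$$|\mathsf B(u)-\mathsf B(v)|\le|\mathbb E_\nu\langle A(u-v),u\rangle|+|\mathbb E_\nu\langle Av,u-v\rangle|\le2\cdot3^{k/2}M^{-1/2}=2\eta.$$
The same holds for $g(u)$ and $g(v)$. Since $\Gamma(u,u)\ge\Gamma(v,v)$, we obtain $D(u)\ge D(v)-8\eta$.

*Rounding.* Take nets of dyadic shells to get a finite set $Z\subset\mathbb R^w\setminus\{0\}$ that contains a point within $\eta|z|$ of each $z$ with $\eta\le|z|\le M$. As $k\le3\ell/\eta$, we can arrange
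$$|Z|\le(C/\eta)^w\log(M/\eta)\le(C/\eta)^{w+1}\ell.$$
Round $v$ to such a point when $|v|\ge\eta$, and to $0$ otherwise. The result $\bar v$ satisfies $\|v-\bar v\|\le3\eta$ and $\|\bar v\|\le2$. Since $Q$ is a bounded form and $g$ is 1-Lipschitz, $D(v)\ge D(\bar v)-C\eta$.

*Comparison with a nonnegative matrix.* For $z\in Z$, put $E_z=\{\bar v=z\}$, $\alpha_z=\gamma(E_z)$ and $\beta_z=\nu(E_z)$. Let $\Pi_{zz'}=\Pi(E_z,E_{z'})$. Then
$$D(\bar v)=\sum_z\Gamma(z,z)(\alpha_z+\beta_z)-2\sum_{z,z'}\Gamma(z,z')\Pi_{zz'}. \tag{10}$$
Define $\widetilde\Pi_{zz'}=(\Pi_{zz'}-\delta\sqrt{\alpha_z\beta_{z'}})_+$. The lower bound in Theorem 3.3 gives $|\Pi_{zz'}-\widetilde\Pi_{zz'}|\le\delta\sqrt{\alpha_z\beta_{z'}}$.

Fix $z$ and let $Z'=\{z':\widetilde\Pi_{zz'}>0\}$. The upper bound in Theorem 3.3, applied to $E_z$ and $\bigcup_{z'\in Z'}E_{z'}$, gives
$$\sum_{z'}\widetilde\Pi_{zz'}\le\alpha_z+\delta\Big(\alpha_z\sum_{z'\in Z'}\beta_{z'}\Big)^{1/2}-\delta\sum_{z'\in Z'}\sqrt{\alpha_z\beta_{z'}}\le\alpha_z.$$
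In the same way, $\sum_z\widetilde\Pi_{zz'}\le\beta_{z'}$. By (9), the right side of (10) is therefore nonnegative when $\Pi$ is replaced by $\widetilde\Pi$. Hence
$$D(\bar v)\ge-4\delta\Big(\sum_z|z|\sqrt{\alpha_z}\Big)\Big(\sum_z|z|\sqrt{\beta_z}\Big)\ge-16\,\delta|Z|.$$
For $C_1$ large enough, $\delta|Z|\le\eta$. ∎

**Proposition 3.7.** *Let $t=t(K,L,w)\le1$ and suppose $\nu$ matches $K$ moments of $\gamma$. Define $A$ and $Q$ using $\ell=\lceil C_1w\log(2L/t)\rceil$. For every Borel $X:\mathbb R^r\to\mathbb R^d$ with $\|X\|<\infty$ and every $x_0\in\mathbb R^d$,*
$$W_{L,w}(X(\gamma),X(\nu))^2\le Q(X)+Ct\,\|X-x_0\|^2.$$

*Proof.* Since $t\ge1/K$, we have $\ell=O(w\log(KL))$. For $C_*$ large, $k\le3\ell/t\le K$ and (1) holds. Put $\eta=t/(2L)$.

Fix $f\in\mathcal F_{L,w}$ and follow $Q$ through its layers. Affine layers do not increase it. At a nonlinear layer, let $h$ be the 1-Lipschitz map formed by the preceding layers, with blocks $h_i$. Apply Lemma 3.6 to each $h_i(X)-h_i(x_0)$, translating the gate accordingly. As $Q$ is additive over blocks, this layer increases it by at most
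$$C\eta\sum_i\|h_i(X)-h_i(x_0)\|^2\le C\eta\|X-x_0\|^2.$$
Sum over the layers and apply (8) to $f(X)$. ∎

*Proof of Theorem 3.2.* Let $a_n$ be the multiplier of $A$ in degree $n$. Since $tk\ge1$, we have $1-a_n\le\min(1,tn)$. Define
$$Q_0(u)=2\|u\|_\gamma^2-2\,\mathbb E_\gamma\langle Au,u\rangle=2\sum_n(1-a_n)\|u_n\|_\gamma^2 .$$
By Fact 2.1(1), $Q_0(u)\le2t\,\mathbb E_\gamma|\nabla u|^2$ for Lipschitz $u$. We apply Proposition 3.7, with $x_0=0$ in the first three cases.

(a) Take $\nu=\mu$ and $X(x)=x$. Then $Q(X)=2(1-e^{-t})d$ and $\|X\|^2=2d$.

(b) Let $\Phi$ be the Gaussian distribution function, applied coordinatewise. Take $\nu=\Phi^{-1}(\mu)$ and $X=\Phi$. The coordinates of $\nu$ are $K$-wise independent Gaussians, so $\nu$ matches $K$ moments. Both $X_j$ and $AX_j$ depend only on $x_j$. Hence $Q(X)=Q_0(X)\le2td$, and $\|X\|^2\le2d$.

(c) Let $\nu$ be the law of $(y_j|g_j|)_j$, with $y\sim\mu$ and $g\sim\gamma_d$ independent. Take $X=\operatorname{sgn}$ coordinatewise. Again $Q(X)=Q_0(X)$ and $\|X\|^2=2d$. We have $1-a_n\le2(1-e^{-tn})$ and $\mathbb E[\operatorname{sgn}\cdot\,T_t\operatorname{sgn}]=\frac2\pi\arcsin e^{-t}$. Therefore $Q_0(X)\le\frac8\pi d\arccos e^{-t}\le Cd\sqrt t$.

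(d) Take $\nu_b=\Phi^{-1}(\mu_b)$, $X=H\circ\Phi$ and $x_0=\mathbb E_\gamma X$. The operator $A$ does not depend on $b$, and $\mathbb E_b\nu_b=\gamma$. So the average of $Q(X)$ over $b$ is $Q_0(X)\le2t\Lambda^2d$. The average of $\|X-x_0\|^2$ is $2\|X-x_0\|_\gamma^2\le2\,\mathbb E_\gamma|\nabla X|^2\le2\Lambda^2d$. ∎

### 3.3 From Bounded Independence to Generators

We combine the Vandermonde construction of bounded independence [Jof74] with triangle waves, which were used to stretch noise in [BT18].

*Proof of Theorem 3.1.* Choose a prime $q\in(r,2r]$. For $j\in[r]$, let $a_j\in\{0,\dots,q-1\}^m$ be the reduction of $(1,j,\dots,j^{m-1})$ modulo $q$. Any $m$ or fewer of these vectors are linearly independent modulo $q$, and hence over $\mathbb Q$.

Let $y$ be uniform on $(\mathbb R/\mathbb Z)^m$. Every nontrivial character of at most $m$ of the variables $\langle a_j,y\rangle+b_j$ has mean zero. These variables are therefore $m$-wise independent and uniform modulo one. The triangle wave $\operatorname{tri}(s)=2\operatorname{dist}(s,\mathbb Z)$ sends the uniform distribution on the circle to $I_1$. Thus the law $\mu_b$ of $(\operatorname{tri}(\langle a_j,y\rangle+b_j))_j$ is $m$-wise independent with marginals $I_1$, and $\mathbb E_b\mu_b=I_r$.

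Put $n=r+m$ and $R=2rmn^2+1$. Let $\operatorname{tri}_R$ equal $\operatorname{tri}$ on $[-R,R]$ and zero elsewhere. This is a linear combination of $4R+1$ ReLUs. Define
$$G_b(z)_j=\operatorname{tri}_R\big(n\langle a_j,z\rangle+b_j\big).$$
This network has the claimed complexity.

For $z\sim\gamma_m$, each $nz_i$ modulo one has density $1+2\sum_{h\ge1}e^{-2\pi^2n^2h^2}\cos(2\pi hs)$. The truncation at $R$ has no effect unless some $|z_i|>n$. So $G_b(\gamma_m)$ is within total variation distance $Ce^{-n}$ of $\mu_b$. After applying a $\Lambda$-Lipschitz map, this changes the loss by at most $Ce^{-n}\Lambda\sqrt r\le C\Lambda\sqrt t$. Item 1 now follows from Theorem 3.2(b). Item 2 follows from Theorem 3.2(d) and Markov's inequality.

For the lower bounds on $W_1$, apply Lemma 2.5 to $H\circ G_b$ with $\theta=\beta/2$ and use diversity. The bound for $I_r$ is the case where $H$ is the identity, $N=2^{r-1}$ and $\beta=\sqrt r/20$. ∎

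**Remark 3.8** (Typical weights). Draw the $a_j$ uniformly from $\{0,1\}^m$ instead, and let $K=\lfloor m/(2\log_2(r+1))\rfloor$. The probability that some $K$ or fewer of them are dependent modulo two is at most $(r+1)^K2^{-m}\le2^{-m/2}$. So Theorem 3.1 holds with $t=t(K,L,w)$ for all but an exponentially small fraction of these weights.

Next consider Goldreich's generator $G:\{\pm1\}^m\to\{\pm1\}^d$ [Gol11]. Each output applies the predicate $x_1x_2x_3(x_4\wedge x_5)$ to an independent random tuple of five distinct inputs.

**Corollary 3.9.** *Fix $0<a<1/2$ and let $8m\le d\le m^{3/2-a}$. With probability $1-o(1)$ over the tuples, $W_1(G(U_m),U_d)\ge\sqrt d/2$, while for all $L$ and constant $w$,*
$$W_{L,w}(G(U_m),U_d)\le\sqrt d\;m^{-a/4}\,\mathrm{polylog}(mL).$$

*Proof.* Under $U_d$, a ball of radius $\sqrt d$ around a vertex has mass at most $e^{-d/8}$. The $2^m$ balls around the outputs thus cover at most half the mass, which gives the first bound.

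For the second, we recall the known expansion argument for bounded independence (see [OW14, AK19]). Every monomial of the predicate has degree at least three. So a product of $s$ outputs has mean zero unless at least $3s/2$ of its $5s$ input slots repeat an earlier slot. The probability that this happens for some $s$ outputs is at most
$$(ed/s)^s\,2^{5s}(10s/m)^{3s/2}\le(C\sqrt s\,m^{-a})^s.$$
The sum over $1\le s\le m^a$ is $o(1)$. Apply Theorem 3.2(c) with $K=\lfloor m^a\rfloor$. If $t>1$, its conclusion follows from the diameter of the cube. ∎

## 4 Wide Discriminators Lose at Most a Factor of $\widetilde O(\sqrt m)$

**Theorem 4.1.** *Let $\mu$ be any distribution on $[0,1]^d$. Let $G:\mathbb R^m\to[0,1]^d$ be $B$-Lipschitz with $B\ge1$, and let $0<\eta\le1/2$. Then*
$$W_1(\mu,G(\gamma_m))\le C\sqrt m\,\log^{5/2}(Bmd/\eta)\;W_{4,1}(\mu,G(\gamma_m))+\eta.$$

The discriminators in the proof may be extremely wide, and they use activations other than ReLU.

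**Corollary 4.2.** *Fix a sufficiently large constant $C'$, and let $\mathcal G$ be the class of $d^{C'}$-Lipschitz maps $\mathbb R^m\to[0,1]^d$. Suppose $2\le m\le c'd/\log d$ for a small enough $c'>0$, that $4\le L\le\mathrm{poly}(d)$, and that $w=O(1)$. Then*
$$\inf_{G\in\mathcal G}W_{L,w}(I_d,G(\gamma_m))=\sqrt{d/m}\cdot(\log d)^{\pm O(1)},$$
*whereas $W_1(I_d,G(\gamma_m))=\Theta(\sqrt d)$ for every $G\in\mathcal G$.*

*Proof.* The last claim follows from Lemma 2.5 and the diversity of $I_d$. Theorem 4.1 then gives the lower bound on the loss. Theorem 3.1 gives the upper bound $C\sqrt{td}$, which is trivial if $t>1$. ∎

### 4.1 Quadratic Tests as Networks

For $s>0$, let $\xi_s(x)\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x,s^2\mathrm{Id})$. Then $\langle\xi_s(x),\xi_s(y)\rangle=e^{-|x-y|^2/8s^2}$.

**Lemma 4.3.** *Let $\mu,\nu$ be distributions on $[0,1]^d$ and $\Delta=W_{4,1}(\mu,\nu)$. For every operator $0\preceq O\preceq\mathrm{Id}$, the expectations of $\langle\xi_s(x),O\xi_s(x)\rangle$ under $\mu$ and $\nu$ differ by at most $\pi\Delta/s$.*

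*Proof.* We first allow layers that are $L^2$ spaces. The Fourier features [RR07]
$$\varphi(x)=\big(\cos(\langle g,x\rangle/2s),\ \sin(\langle g,x\rangle/2s)\big)_{g\sim\gamma_d}\in L^2(\gamma_d)^2$$
have the same inner products as the $\xi_s(x)$. So there is a linear contraction $M$ with $|M\varphi(x)|^2=\langle\xi_s(x),O\xi_s(x)\rangle$. We use three hidden layers.

1. Apply the isometry $x\mapsto(\langle g,x\rangle,\langle g,x\rangle)_g/\sqrt2$. Follow it by the 1-Lipschitz gates $\sqrt2s\cos(z/\sqrt2s)$ and $\sqrt2s\sin(z/\sqrt2s)$. The output is $\sqrt2s\,\varphi(x)$.
2. Apply $M$, then an isometry onto a space of centered Gaussian variables, then the absolute value.
3. Take the expectation, which equals $z=(2s/\sqrt\pi)|M\varphi(x)|\in[0,2s]$. Apply the 1-Lipschitz gate $\min(z^2/4s,s)$.

The output is $(s/\pi)\langle\xi_s(x),O\xi_s(x)\rangle$.

To make the widths finite, insert a conditional expectation on a finite partition before each of the first two layers of gates. These maps are contractions. As the partitions refine, they converge to the identity uniformly on compact sets, so the outputs converge uniformly on $[0,1]^d$. In orthonormal coordinates, a gate $h$ on a cell of mass $a$ becomes $\sqrt a\,h(z/\sqrt a)$, which is still 1-Lipschitz. ∎

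### 4.2 From Quadratic Tests to Wasserstein Distance

We sum over scales, as in tree approximations of transport distance [Cha02].

**Lemma 4.4.** *In the setting of Lemma 4.3, suppose $\nu$ is supported on a set $Z\subseteq[0,1]^d$ of $N$ points. For $0<\theta\le1/2$, put $\kappa=2\sqrt{\log(N/\theta^2)}$ and $J=\lceil\log_2(\sqrt d/\theta^2)\rceil$. Then*
$$W_1(\mu,\nu)\le C\kappa J^2(\Delta+\theta\sqrt d).$$

*Proof.* Write $\rho(x)=\operatorname{dist}(x,Z)$. We first show that $\mu$ lies near $Z$.

Fix $s>0$. Let $\Sigma=\sum_{z\in Z}\xi_s(z)\otimes\xi_s(z)$, and let $O$ be its spectral projection for $[\theta,\infty)$. For $z\in Z$,
$$|(\mathrm{Id}-O)\xi_s(z)|^2\le\|(\mathrm{Id}-O)\Sigma(\mathrm{Id}-O)\|_{\mathrm{op}}\le\theta.$$
If $\rho(x)\ge\kappa s$, then $O\preceq\Sigma/\theta$ gives $\langle\xi_s(x),O\xi_s(x)\rangle\le Ne^{-\kappa^2/4}/\theta=\theta$. Lemma 4.3 now implies $\mu(\rho\ge\kappa s)\le\pi\Delta/s+2\theta$. Integrating over $\kappa s\in[\theta,\sqrt d]$, we get
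$$\mathbb E_\mu\rho\le C(\kappa J\Delta+\theta\sqrt d). \tag{11}$$

Let $f$ be 1-Lipschitz, and put $s_j=2^j\theta$ for $0\le j\le J$. Start a Brownian motion at $x$. Let $Y_j$ be its position at time $s_j^2$, and let $z_j$ be the point of $Z$ nearest to $Y_j$.

Write $Y_j=x+s_jg$ and let $z_*$ be the point of $Z$ nearest to $x$. With probability at least $1-\theta$, we have $\langle g,z-z_*\rangle\le\kappa|z-z_*|$ for all $z\in Z$. On this event, the inequality $|Y_j-z_j|\le|Y_j-z_*|$ gives
$$|x-z_j|^2-\rho(x)^2\le2\kappa s_j|z_j-z_*|\le2\kappa s_j\big(|x-z_j|+\rho(x)\big).$$
Hence $|x-z_j|\le\rho(x)+2\kappa s_j$.

Now draw $x$ from $\mu$ or from $\nu$, and expand
$$f(x)=\big(f(x)-f(z_0)\big)+\sum_{j<J}D_j+f(z_J),\qquad D_j=f(z_j)-f(z_{j+1}).$$
The first term has mean absolute value at most $\mathbb E\rho+2\kappa\theta+\theta\sqrt d$. The two laws of $Y_J$ are within total variation distance $\sqrt d/s_J\le\theta$, so the two means of $f(z_J)$ differ by at most $\theta\sqrt d$.

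Let $\bar D_j$ be $D_j$ clipped to $[-6\kappa s_j,6\kappa s_j]$. Then $\mathbb E|D_j-\bar D_j|\le2\,\mathbb E\rho+2\theta\sqrt d$. By the Markov property, $\mathbb E[\bar D_j\mid x,Y_j]=h_j(Y_j)$ for a fixed function $h_j$ bounded by $6\kappa s_j$. Apply Lemma 4.3 at scale $s_j$, with $O$ equal to multiplication by $\frac12+h_j/(12\kappa s_j)$. It shows that the two means of $\bar D_j$ differ by at most $12\pi\kappa\Delta$.

Adding these bounds and using (11) and $\mathbb E_\nu\rho=0$ proves the lemma. ∎

*Proof of Theorem 4.1.* Let $\theta=(\eta/(Bmd))^{C'}$ for a large constant $C'$. By Lemma 2.5, $G(\gamma_m)$ is within $W_1$ distance $\theta$ of a distribution on $N$ points, with $\log N=O(m\log(Bmd/\eta))$. Passing to that distribution changes both $W_1$ and $W_{4,1}$ by at most $\theta$. In Lemma 4.4 we then have $\kappa J^2=O(\sqrt m\log^{5/2}(Bmd/\eta))$. For $C'$ large, the terms containing $\theta$ sum to at most $\eta$. ∎

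## 5 Conclusions

For spectrally normalized discriminators, the gap between the GAN loss and the Wasserstein distance needs no computational hardness. It survives unlimited width and very large depth, and the dimension of the seed determines its worst-case size.

Three questions remain. We do not know whether $\log^3L$ in Theorem 3.2 can be reduced to $\log L$, or whether the Boolean rate $K^{-1/4}$ can be improved to $K^{-1/2}$. We also do not analyze training. Remark 3.8 shows that, in one simple architecture, typical weights already have loss within logarithmic factors of the minimax value. It would be valuable to know whether training in common architectures reaches such generators.

## References

- [ACB17] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein GAN. arXiv:1701.07875.
- [AGL+17] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML 2017.
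- [AK19] B. Applebaum, E. Kachlon. Sampling graphs without forbidden subgraphs and almost-explicit unbalanced expanders. ECCC TR19-011.
- [ALG19] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML 2019.
- [BDS19] A. Brock, J. Donahue, K. Simonyan. Large scale GAN training for high fidelity natural image synthesis. ICLR 2019.
- [BMR19] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR 2019.
- [Bra10] M. Braverman. Polylogarithmic independence fools $AC^0$ circuits. J. ACM, 2010.
- [BT18] B. Bailey, M. Telgarsky. Size-noise tradeoffs in generative networks. arXiv:1810.11158.
- [Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
- [CKLS25] G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021.
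- [CLL22] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003.
- [CLLM22] S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206.
- [CLRS16] S. O. Chan, J. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. J. ACM, 2016.
- [DB26] Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.
- [DGJ+10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. SIAM J. Comput., 2010.
- [DK26] I. Diakonikolas, D. Kane. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
- [FRH+19] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS 2019.
- [Gol11] O. Goldreich. Candidate one-way functions based on expander graphs. In *Studies in Complexity and Cryptography*, 2011.
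- [Jof74] A. Joffe. On a set of almost deterministic $k$-independent random variables. Ann. Probab., 1974.
- [MFS26] D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
- [MKKY18] T. Miyato, T. Kataoka, M. Koyama, Y. Yoshida. Spectral normalization for generative adversarial networks. ICLR 2018.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [OW14] R. O'Donnell, D. Witmer. Goldreich's PRG: evidence for near-optimal polynomial stretch. CCC 2014.
- [RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
- [vNP16] J. van Neerven, P. Portal. Finite speed of propagation and off-diagonal bounds for Ornstein–Uhlenbeck operators in infinite dimensions. Ann. Mat. Pura Appl., 2016.

## A Deferred Proofs

### A.1 A Band-Limited Random Time

*Proof of Lemma 2.3.* Choose an integer $S$ with $M=2^{S+1}\in[2n,4n)$, and put
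$$h(y)=\prod_{s=0}^S\left(\frac{\sin(y/2^s)}{y/2^s}\right)^{2^{s+1}}\ge0.$$
Each factor is the characteristic function of a distribution on $[-2,2]$. So the Fourier transform of $h$ is nonnegative and supported in $[-2(S+1),2(S+1)]$. For $|y|\le1$ we have $\sin y/y\ge e^{-y^2/5}$, and hence $h(y)\ge e^{-4/5}$. Thus $\int h\ge c$.

For $2\le|y|\le M$, the factor with $2^{s+1}\le|y|<2^{s+2}$ gives $h(y)\le2^{-|y|/2}$. For $|y|\ge M$, the last factor gives $h(y)\le2^{-M}(M/|y|)^M$, while $e_n(|y|/4)\le e^{M/4}(|y|/M)^n$. Since $M\ge n+2$ and $e^{1/4}<\sqrt2$, we obtain $\int e_n(|y|/4)h(y)\,dy\le C$.

Let $Y_0$ have density proportional to $h$. Then $\mathbb E\,e_n(|Y_0|/4)\le C_2$ for an absolute constant $C_2\ge1$. By convexity, $\mathbb E\,e_n(|Y_0|/(4C_2))\le2$. Take $Y=Y_0/(4C_2B)$. ∎

### A.2 Discretizing a Generator

*Proof of Lemma 2.5.* Let $R=2Bm/\theta$. The ball of radius $R$ in $\mathbb R^m$ has a $\theta/(2B)$-net of size at most $(1+8B^2m/\theta^2)^m$. Round the seed $z$ to this net if $|z|\le R$, and to the origin otherwise. The expected change in $G(z)$ is at most
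$$\theta/2+B\,\mathbb E\big[|z|\mathbf 1_{|z|>R}\big]\le\theta/2+Bm/R=\theta.\qquad∎$$
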